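# The Conditional Periodicity Score Determines a Generic Band-Limited Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional periodicity score of Krishnamoorthy and Thompson records the lifetime of the longest one-dimensional hole in a sliding window embedding whose lag is set by a reference frequency. Close time series are known to have close scores. We prove a converse. Fix an embedding dimension $M\ge1$ and a bandwidth $N>10(M+1)$. The scores of a generic trigonometric polynomial of degree $N$ at $2N$ generic reference frequencies determine it among all trigonometric polynomials of degree at most $N$, up to time shift, time reversal, sign and an additive constant. The score therefore retains the Fourier phases, even for planar embeddings. The number $2N$ is within one of optimal, and the recovery is Lipschitz stable. The bi-conditional score identifies the same signals. In contrast, we construct an infinite-dimensional family of smooth signals whose planar scores agree at every reference frequency.

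## 1 Introduction

The most common summary of a periodic time series $f(t)=\sum_n c_ne^{\mathrm int}$ is its list of Fourier magnitudes $|c_n|$. This summary is stable and ignores time shifts, but it also ignores the shape of the wave. A signal with $N$ harmonics has $N-1$ relative phases, and the magnitudes see none of them.

Persistent homology offers a different summary. Given an embedding dimension $M$ and a lag $\tau$, the sliding window embedding
$$\operatorname{SW}_{M,\tau}f(t)=\big(f(t),f(t+\tau),\dots,f(t+M\tau)\big)$$
traces a closed curve. Perea and Harer [16] measure periodicity by the lifetime of the longest one-dimensional hole in the Vietoris–Rips filtration of this curve. Krishnamoorthy and Thompson [12] let the frequency of a second series $h$ choose the lag. This gives their conditional score $\operatorname{score}(f|h)$. They propose its symmetrization $\operatorname{score}(f,h)$ as a measure of similarity between time series.

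## 2 Limitations

The stability theorems of [12] show that similar signals receive similar scores. To use a similarity measure, one also needs the opposite implication: signals that score alike against the same references should be alike.

There is reason to doubt this. Passing to the curve forgets the time parametrization. Passing to its persistence diagram forgets most of its geometry. The score then keeps a single number from the diagram. Moreover, in the best understood case the phases really are lost. If $f$ has degree $N$, $M=2N$ and $(M+1)\tau=2\pi$, then the Fourier magnitudes determine the curve up to isometry [16, Section 5].

## 3 Related Work

The theory of sliding window persistence has concentrated on the forward problem of estimating diagrams from the spectrum of a signal [7, 16]. We know of no earlier result that recovers a signal from these diagrams, even when the full diagrams at all lags are given.

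Inverse results are known for other uses of persistence [15]. The persistent homology transform determines a shape from its diagrams in all directions [20], and finitely many directions suffice under geometric bounds [5]. Frosini and Landi [6] prove a uniqueness theorem for generic plane curves. Pineda Montoya et al. [17] study recovery of a signal from its persistence along the heat flow. These works use filtrations by functions.

For Vietoris–Rips filtrations, the closest result is due to Beers et al. [3]. They show that a generic finite point cloud is determined by its barcodes in all degrees when an associated graph is globally rigid. Their proof uses unlabeled rigidity [8], and we adopt the algebraic notion of genericity customary in that subject.

We also use several earlier ideas. The relation between changes in the filtration and critical points of the diameter goes back to Katz [11] and is developed in general by Mémoli and Wang [14]. Its form for ellipses appears in [2]. Horobeţ and Weinstein [9] show that persistence endpoints for offsets of varieties are algebraic. Our dimension counts, for overlapping windows and for the number of measurements, are in the spirit of [18] and [19].

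## 4 Contributions and Organization

Our main result is that $2N$ conditional scores determine a generic signal of degree $N>10(M+1)$, up to the evident symmetries (Theorem 12). The competing signal need not be generic, and homology may be taken over any field. We then prove an inverse stability estimate and show that $2N-2$ scores do not suffice (Theorem 13). Corollary 14 transfers identifiability to the bi-conditional score. Theorem 15 shows that it fails for smooth signals.

The proof treats the score as an algebraic function of $e^{\mathrm i\tau/2}$ and sends $\tau$ to imaginary infinity. There the embedded curve degenerates to $N$ copies of a hyperbola. The branches of the score that come from this hyperbola reveal the Fourier coefficients one pair at a time. The work is to show that the actual score is conjugate to all these branches, and that they can be recognized without knowing the signal.

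Section 5 gives definitions, and Section 6 proves the identifiability results. Section 7 constructs the smooth example. Section 8 discusses what remains open.

## 5 Definitions

### 5.1 The Scoring Functions

For compact $X\subset\mathbb R^{M+1}$, the Vietoris–Rips complex at scale $r$ consists of the finite subsets of diameter less than $r$. Indexing by radius would halve every score and affect none of our conclusions. Fix a coefficient field. Let $\operatorname{mp}(X)$ be the length of the longest bar in degree one, or $0$ if there is none. The stability theorem [4] gives
$$|\operatorname{mp}(X)-\operatorname{mp}(Y)|\le4\,d_H(X,Y).\tag{1}$$

**Definition 1 (Conditional and Bi-Conditional Scores [12]).** For a continuous periodic signal $f$, put $S_f(\tau)=\operatorname{mp}(\operatorname{SW}_{M,\tau}f(\mathbb R))$. If $h$ has dominant frequency $w$, then
$$\operatorname{score}(f|h)=\frac1{\sqrt3}\,S_f\Big(\frac1{w(M+1)}\Big),\qquad \operatorname{score}(f,h)=\frac{\operatorname{score}(f|h)+\operatorname{score}(h|f)}2 .$$

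Choosing a reference frequency is thus the same as choosing a lag.

### 5.2 Band-Limited Signals

**Definition 2 (Equivalence and Genericity).** Let $V_N$ be the space of real signals $f(t)=\sum_{|n|\le N}c_ne^{\mathrm int}$. Write $g\sim f$ if $g(t)=\pm f(\pm t+t_0)+c$ for some signs and real $t_0,c$. A tuple $(f,\tau_1,\dots,\tau_r)$, with $r\ge0$, is *generic* if $c_{-N},\dots,c_N,e^{\mathrm i\tau_1},\dots,e^{\mathrm i\tau_r}$ are algebraically independent over $\mathbb Q$.

Equivalent signals have isometric curves and hence equal scores. Almost every tuple is generic. **Through the end of Section 6 we assume $N>10(M+1)$.** In particular, $N\ge21$.

We also view $f$ as the Laurent polynomial $f(u)=\sum c_nu^n$, and a dot over a function denotes $u\,d/du$. Two standard facts will be used repeatedly.

- **(H)** By Hermite interpolation, the values and first derivatives of such a Laurent polynomial can be prescribed at any $N$ distinct nonzero points.
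- **(V)** By the Vandermonde determinant, a linear combination of at most $r$ point masses at nonzero points vanishes if $r$ consecutive moments vanish.

### 5.3 Critical Systems

Put $z=e^{\mathrm i\tau/2}$ and $J=\{-M,-M+2,\dots,M\}$. The embedded curve is the image of the unit circle under
$$\gamma(u)=\big(f(uz^j)\big)_{j\in J}.$$
This formula makes sense over any field containing $\overline{\mathbb Q}$, $z$ and the $c_n$. We use the standard basis $e_j$, the *bilinear* product $x\cdot y=\sum x_jy_j$, and the notation $x^2=x\cdot x$. A vector is *isotropic* if $x^2=0$.

**Definition 3 (Frames and Systems).** Consider one of three graphs: an edge (E), a path with center $0$ and leaves $1,2$ (P), or a triangle (T). A *frame* assigns parameters $u_i\ne0$ to the vertices and weights $\lambda_{il}$ with sum $1$ to the edges, and has a *length* $\ell\ne0$. Writing $\gamma_i=\gamma(u_i)$, we require $(\gamma_i-\gamma_l)^2=\ell^2$ on every edge. We also require the *forces*
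$$F_i=\frac1\ell\sum_{l\text{ adjacent to }i}\lambda_{il}(\gamma_i-\gamma_l)$$
to satisfy $F_i\neq0$ and $F_i\cdot\dot\gamma(u_i)=0$.

A *system* consists of a *death frame* of length $\ell$, and possibly a *birth frame* of type E and length $\ell'$. Its *value* is $s=\ell$ or $s=\ell-\ell'$, respectively. In a system we reverse the signs of the birth forces. The points $u_iz^j$, $j\in J$, are the *samples* of vertex $i$. The system is *separated* if all samples of all its vertices are distinct.

There are six types of system, each with at most five vertices. The forces in each frame sum to zero, and $\sum_iF_i\cdot\gamma_i=s$. If $\delta$ is a derivation with $\delta z=0$, then differentiating the edge equations and summing with the weights gives
$$\delta s=\sum_iF_i\cdot\delta\gamma_i=\sum_{i,j}F_{ij}\sum_n\delta(c_n)\,(u_iz^j)^n.\tag{2}$$
The terms containing $\delta u_i$ vanish because $F_i\cdot\dot\gamma(u_i)=0$.

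## 6 Theoretical Results

### 6.1 Reduction to a Critical System

The first lemma is an instance of the critical diameter principle of [11, 14]. We include a proof because our curves may have singularities.

**Lemma 4 (Bars Come from Systems).** *For any $f\in V_N$ and $\tau\in\mathbb R$, the length $s>0$ of a bar in degree one is the value of a system with $|u_i|=1$ and positive weights and lengths. In type P the two edges are not parallel. Moreover, $s$ is algebraic over $\mathbb Q(c,z)$.*

*Proof.* Use the circle as vertex set, with distances pulled back by $\gamma$. This does not change persistent homology. Let $D_m$ be the diameter function on $m$-tuples. Call $\ell>0$ critical for $D_m$ if, at some tuple with $D_m=\ell$, a convex combination of the gradients of the longest distances vanishes. By repeating a point, a value critical for $D_2$ is critical for $D_3$.

If $\ell$ is not critical for $D_m$, compactness and a partition of unity give a flow that does not increase $D_m$ and carries $\{D_m<r'\}$ into $\{D_m<r\}$, for all $r<r'$ close to $\ell$.

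Suppose $\ell$ is not critical for $D_2$. Fine subdivision turns a path $\alpha$ in the circle into a chain $[\alpha]$, which modulo boundaries at scale $r$ depends only on the homotopy class of $\alpha$. Move a pair $(t_1,t_2)$ along a path $(\alpha_1,\alpha_2)$ in $\{D_2<r'\}$ to a pair $(t_1',t_2')$ in $\{D_2<r\}$, and set
$$\varrho(t_1,t_2)=[\alpha_1]+(t_1',t_2')-[\alpha_2].$$
A fine ladder of triangles shows that this chain is homologous to $(t_1,t_2)$ at scale $r'$, and at scale $r$ if the path stays in $\{D_2<r\}$. So the map on $H_1$ from scale $r$ to scale $r'$ is onto, and no bar is born at $\ell$.

Two choices of path differ by a path with endpoints in $\{D_2<r\}$, which the flow deforms into that set. Hence $\varrho$ is well defined modulo boundaries at scale $r$. If $\ell$ is not critical for $D_3$, moving the vertices of a triangle together shows that $\varrho$ sends boundaries to boundaries. Then $\varrho$ is a left inverse on $H_1$, and no bar dies at $\ell$.

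Thus a positive birth comes from a frame of type E. At a death, the edges of positive weight form an edge, a path or a triangle. The two edges leaving the center of a path cannot be opposite, since the diameter is $\ell$. If they coincide, either one is a frame of type E. In the remaining cases all forces are nonzero.

Finally, by (2), every derivation of $\mathbb C$ that kills $\mathbb Q(c,z)$ kills $s$. So $s$ is algebraic over that field. ∎

**Lemma 5 (Generic Position).** *If $(f,\tau)$ is generic, then $S_f(\tau)>0$ and every system given by Lemma 4 is separated.*

*Proof.* Suppose $\gamma(az^M)=\gamma(z^M)$. Then $f(a)=f(1)$, so $a$ is algebraic over $\mathbb Q(c)$. Also $f(az^2)=f(z^2)$, so the transcendence of $z$ forces $a=1$. Since $\dot f(z^2)\neq0$, a neighborhood of $\gamma(z^M)$ in the curve is an arc traversed once. Collapsing its complement gives a map to the circle that has degree $\pm1$ on the loop $\gamma$. By uniform continuity this map detects the loop at all small scales. Hence $S_f(\tau)>0$.

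For the second claim, call two vertices *linked* if $u_i/u_l\in z^{2\mathbb Z}$, and let $q$ be the number of classes. It suffices to show that distinct vertices are never linked. Let $A$ be the set of samples, and put $x_a=f(a)$ and $y_a=\dot f(a)$. By (H), the $c_n$ can be recovered from $z$, one parameter per class, $(x,y)$, and $2N+1-2|A|$ further numbers. Therefore
$$\operatorname{trdeg}\mathbb Q(x,y)\ge2|A|-q.\tag{3}$$

Let $d=0,1,2$ when the death frame has type E, P, T. We claim that $\operatorname{trdeg}\mathbb Q(x)\le|A|-d$.

- In type P, the polynomial $(\gamma_1-\gamma_0)^2-(\gamma_2-\gamma_0)^2$ in $x$ is nonzero. It contains $x_a^2$ whenever $a$ is a sample of vertex $1$ but not of vertex $2$.
- In type T, if one vertex is linked to neither of the others, the two equal-length equations have independent gradients in the coordinates of that vertex.
- Otherwise, order the three linked vertices by their powers of $z$, and put $a=u_0z^{-M}$ and $b=u_2z^M$. The equal-length equations express $x_a^2$ and $x_b^2$ as polynomials of degree at most one in $(x_a,x_b)$. So $x_a,x_b$ are algebraic over the other coordinates.

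The weights contribute transcendence degree at most $d$. The linear forms $y\mapsto F_i\cdot\dot\gamma(u_i)$ vanish at our point. They have rank at least $q$, since different classes involve disjoint variables. Thus $\operatorname{trdeg}\mathbb Q(x,y)\le(|A|-d)+d+(|A|-q)$, and (3) forces equality throughout. We conclude that $\operatorname{trdeg}\mathbb Q(x)=|A|-d$, that the weights are generic over $\mathbb Q(x)$ subject to summing to $1$, and that linked vertices have proportional forms. The proportionality therefore persists for every choice of weights.

Suppose $i\ne l$ are linked. If their forces are nonzero and parallel, comparing the supports of their forms gives $u_i=u_l$. Putting all the weight on one edge thus shows that $i$ and $l$ are not adjacent. If $i$ has two edges and $l$ is a birth vertex, putting the weight on each edge at $i$ in turn shows that these edges are parallel, which is false. So a vertex with two edges is alone in its class. Two cases remain.

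If the death frame has type P, the transcendence degree of $x$ shows that $\gamma_0$ is a generic point of the bisector of $\gamma_1$ and $\gamma_2$, over the field generated by the other coordinates. Proportionality then holds for all $\gamma_0$ on the bisector. If $\{i,l\}=\{1,2\}$, the midpoint gives $u_1=u_2$. If $i$ is a leaf and $l$ is a birth vertex, the direction of $\gamma_i-\gamma_0$ is constant on the bisector. Both are impossible.

If the death frame has type E, the $x_a$ are algebraically independent. All coordinates of both edges are then nonzero, so comparing supports gives $u_i=u_l$. The point $\gamma_i$ is collinear with the two other endpoints and algebraically independent of them. Those endpoints must coincide, so $\ell=\ell'$. This contradicts $s>0$. ∎

### 6.2 Branches at Imaginary Infinity

Let $f$ be generic, and let $\Omega\subset\mathbb C$ be an algebraically closed field that contains the $c_n$ but not $z$. The Puiseux field $\mathbb K=\bigcup_r\Omega((z^{-1/r}))$ is algebraically closed. The *degree* of a series, or of a vector of series, is its largest exponent of $z$. Its *leading term* is the term with that exponent. We write $x\approx y$ when the leading terms agree.

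We discard $c_0$, which only translates the curve. Choose $\alpha$ with $c_N\alpha^N=|c_N|=:\rho$, so that $\alpha^{2N}=c_{-N}/c_N$. After the substitution $u\mapsto\alpha u$,
$$f(u)=\rho\Big(u^N+u^{-N}+\sum_{k=1}^{N-1}\big(p_ku^{N-k}+q_ku^{k-N}\big)\Big).\tag{4}$$
The $2N-1$ numbers $\rho,p_k,q_k$ are algebraically independent. Let $H(\xi)=\xi e_M+\xi^{-1}e_{-M}$ parametrize a hyperbola. Then
$$\frac{\gamma(u)}{\rho z^{NM}}=H(u^N)+\sum_{k=1}^{N-1}z^{-kM}\big(p_ku^{N-k}e_M+q_ku^{k-N}e_{-M}\big)+\cdots.\tag{5}$$
An omitted term containing $p_k$ or $q_k$ has exponent of $z$ less than $-kM$. Every other omitted term has exponent at most $-2N$.

Frames on $H$ are defined as in Definition 3, and we call their parameters $\xi_i$ *nodes*. Their forces are normal to $H$, so $F_i=\kappa_i(\xi_i^{-1}e_M+\xi_ie_{-M})$ for some scalars $\kappa_i$. Put $\omega=e^{2\pi\mathrm i/3}$.

**Lemma 6 (Frames on the Hyperbola).** *Up to relabeling, the frames on $H$ with distinct nodes are the following, where $\eta^4=1$. At each of them the defining equations have invertible Jacobian.*

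| Type | Nodes | $\ell^2$ | $(\kappa_i/\ell)$ |
|---|---|---|---|
| E | $\eta\,(1,-1)$ | $8\eta^2$ | $(\tfrac14,\tfrac14)$ |
| P | $\eta\,(-1,\omega,\omega^2)$ | $-\eta^2$ | $(-\tfrac12,\tfrac12,\tfrac12)$ |
| T | $\eta\,(-1,2+\sqrt3,2-\sqrt3)$ | $24\eta^2$ | $(\tfrac13,\tfrac1{12},\tfrac1{12})$ |

*Proof.* The chord from $H(\xi_0)$ to $H(\xi)$ is normal at $\xi$ exactly when $\xi^3\xi_0=-1$. Its squared length is then $(\xi^2+\xi^{-2})^3$.

For E, the equations $\xi_1^3\xi_2=\xi_1\xi_2^3=-1$ give the first row. Their logarithmic Jacobian has determinant $8$.

For P, we may take $\xi_1=\xi$, $\xi_2=\omega\xi$ and $\xi_0=-\xi^{-3}$. The two squared lengths differ by $3(1-\omega)\xi^{-2}\big(1+(1+\omega)\xi^4\big)$, whose zeros $\xi=\eta\omega$ are simple. There the two edges have opposite nonzero products with the tangent at $\xi_0$. So the linear equation for the weights has the unique solution $(\frac12,\frac12)$.

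For T, let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of the nodes. These are local coordinates. The squared side opposite the node $\xi$ equals
$$-\Big(3+\frac{\sigma_2}{\sigma_3^2}\Big)\xi^2+\Big(2\sigma_1+\frac{\sigma_1\sigma_2}{\sigma_3^2}-\frac3{\sigma_3}\Big)\xi+\sigma_1^2-4\sigma_2-\frac{\sigma_1}{\sigma_3}.$$
The sides are equal exactly when both brackets vanish. These two equations have independent gradients, and they define the curve $\sigma_2=-3\sigma_3^2$, $\sigma_1=-3/\sigma_3$. On it, $\ell^2=12(\sigma_3^2+\sigma_3^{-2})$. The frame equations are the Lagrange equations for this function. Its critical points are given by $\sigma_3^4=1$ and are nondegenerate. They yield the third row.

In each case the $\kappa_i$ follow from $\sum F_i=0$ and $2\sum\kappa_i=\ell$. ∎

Choose a system on $H$ made of these frames, called a *base*. Choose also distinct numbers $\hat u_i$ with $\hat u_i^N=\xi_i$. By (5) and Hensel's lemma, there is a unique system over $\mathbb K$ that reduces to these data after rescaling. We call it a *lift*. It is separated, and its value has the form
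$$\rho z^{NM}\Big(L+\sum_{r\ge1}b_rz^{-r}\Big),\qquad L=2\sum_i\kappa_i,\quad b_r\in\overline{\mathbb Q}[p,q].$$
Here the $\kappa_i$ of a birth frame carry the reversed sign. For $1\le k\le N-1$ we have
$$b_{kM}=p_k\sum_i\kappa_i\hat u_i^{-k}+q_k\sum_i\kappa_i\hat u_i^{k}+R_k(p_1,q_1,\dots,p_{k-1},q_{k-1}),\tag{6}$$
where the polynomial $R_k$ depends only on the base and the $\hat u_i$. Indeed, $p_k$ and $q_k$ first enter (5) at order $z^{-kM}$, and (2) gives their coefficients at that order.

Let $a=\sqrt8,\ 1,\ \sqrt{24}$ for a death frame of type E, P, T.

**Definition 7 (Distinguished Lifts).** A base is *distinguished* if its death length is $a$ and its birth length, when present, is $-\sqrt8$ for death type P and $-\mathrm i\sqrt8$ otherwise. To a lift of such a base attach the measure
$$\nu=\sum_i(\kappa_i/L)\,\delta_{\hat u_i},$$
which has total mass $\frac12$. The measure determines the lift, whose value we denote by $s_\nu(f)$. For a given type of system, $\mathcal N$ is the set of these measures.

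The death nodes of a distinguished base have $\eta=\pm1$ in types E and T, and $\eta=\pm\mathrm i$ in type P. The birth nodes are $\pm1$ for death type P and $\pm\mathrm i$ otherwise. So all nodes of the base are distinct, and the $\hat u_i$ can be chosen independently. There is one distinguished base for death type E. For death types P and T there are two, with disjoint death nodes.

Put $m_k(\nu)=\big(\int u^{-k}d\nu,\int u^kd\nu\big)$. For $1\le k\le N-1$,
$$\text{the vectors }m_k(\nu),\ \nu\in\mathcal N,\text{ span }\overline{\mathbb Q}^{\,2}.\tag{7}$$
To see this, vary one $\hat u_i$ and subtract the average. The span then contains $(u^{-k},u^k)$ whenever $u^N$ is a node. The ratio $u^{2k}$ varies over a single node if $2k\ne N$, and between nodes if $2k=N$.

### 6.3 The Conjugates of a Score

Let $s$ be the length of a bar for the generic pair $(f,\tau)$, and fix a system for it from Lemma 4. The *conjugates* of $s$ are the roots in $\mathbb K$ of its minimal polynomial over $\Omega(z)$.

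**Proposition 8 (All Branches Are Conjugate).** *The conjugates of $s$ are exactly the values of the separated systems of the same type over $\mathbb K$. In particular, they include the values of all lifts of that type.*

*Proof.* Let $Z$ be the variety over $\overline{\mathbb Q}$ whose points consist of $(c,z)$ and a separated system of the given type. Let $m$ be the number of vertices, and let $d$ be as in Lemma 5. We build $Z$ in stages.

First choose $z$ and the $u_i$. Next choose the points $\gamma_i$ and the lengths. A frame is specified by one point, its length, and one or two vectors on the irreducible quadric $n^2=1$. In type T we also require $n_1\cdot n_2=\frac12$. Such pairs form one orbit of $SO_{M+1}$ when $M\ge2$. When $M=1$ they form two orbits exchanged by relabeling, and we keep one. So this stage is irreducible, of dimension $m(M+1)-d$.

Then choose the $d$ free weights, subject to the open condition $F_i\neq0$. Choose the tangent vectors $\dot\gamma(u_i)\in F_i^\perp$, which adds $mM$ dimensions. The result so far is irreducible, of dimension $1+2m(M+1)$.

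Finally, by (H), the polynomials with these values and derivatives form an affine space of dimension $2N+1-2m(M+1)\ge2$. Their differences are the multiples of $u^{-N}\prod(u-u_iz^j)^2$ by polynomials of the allowed degree. Hence $c_N$ and $c_{-N}$ are independent affine coordinates on this space. We conclude that $Z$ is irreducible of dimension $2N+2$, and that $c_{-N}/c_N$ is not a proper power in its function field $\mathcal F$.

A point of $Z$ at which $(c,z)$ are algebraically independent is a generic point, so it defines an embedding of $\mathcal F$. This applies to our real system, by Lemma 5, and to every separated system over $\mathbb K$. In particular $\mathcal F$ is finite over $K(z)$, where $K=\overline{\mathbb Q}(c)$.

A lift embeds $\mathcal F$ in $K(\alpha)((1/z))$. The algebraic closure of $K$ in $\mathcal F$ is therefore a subfield of the cyclic extension $K(\alpha)$. Every such subfield is generated over $K$ by a root of $c_{-N}/c_N$, so it must be $K$ itself.

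Thus $\mathcal F/K$ is a regular extension, and the minimal polynomial of $s$ over $K(z)$ stays irreducible over $\Omega(z)$. Its roots are the images of $s$ under the $K(z)$-embeddings of $\mathcal F$ in $\mathbb K$. These are the stated values. ∎

### 6.4 Recognizing the Distinguished Branches

Other conjugates come from frames that escape along the asymptotes of the hyperbola. We show that they cannot be mistaken for distinguished lifts.

**Lemma 9 (No Escape).** *Suppose the value of a separated system over $\mathbb K$ lies in $\Omega((1/z))$ and has degree $NM$. Then the length of each frame has degree at most $NM$. If equality holds, all parameters of that frame have degree $0$.*

*Proof.* **Step 1: a gap in the degrees.** Let $s$ be the value. Extend $\partial/\partial c_n$ to $\Omega$, and then coefficientwise to $\mathbb K$. In the original coordinate $u$, equation (2) gives
$$\sum_{i,j}F_{ij}(u_iz^j)^n=\partial s/\partial c_n\in\Omega((1/z))\qquad(|n|\le N).$$
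By (V), each automorphism of $\mathbb K$ over $\Omega((1/z))$ permutes the samples with $F_{ij}\ne0$. It preserves degrees, and at most five samples share a degree. Such a sample therefore lies in $\Omega((z^{-1/r}))$ for some $r\le5$. Every vertex has such a sample, so the degree $b$ of any sample has denominator at most $5$. Since $N>10M+2$,
$$b>M\quad\Longrightarrow\quad(N-2)b\ge(N-2)\big(M+\tfrac15\big)>NM.\tag{8}$$

**Step 2: the ends of the curve.** Consider a frame with $\beta=\max_i|\deg u_i|>0$. Call the coefficient of $z^{N(M+\beta)}$ in $\gamma_i$ the *limit* of vertex $i$. It is a nonzero multiple of $e_{\pm M}$ if $\deg u_i=\pm\beta$, and is zero otherwise. The two signs are exchanged by $u\mapsto1/u$, $j\mapsto-j$, $c_n\mapsto c_{-n}$. So we describe only the case $\deg u=\beta$.

Write $\gamma(u)=\sum c_nu^nv_n$ with $v_n=(z^{nj})_j$. Orthonormalizing $v_N,v_{N-1}$ gives vectors $\varepsilon_0\approx e_M$ and $\varepsilon_1\approx e_{M-2}$. Write $\gamma=X\varepsilon_0+Y$ with $Y\perp\varepsilon_0$, and let $\widetilde Y$ be the part of $Y$ orthogonal to $\varepsilon_1$. Eliminating the top coordinates of $v_n$ shows the following.

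- For $0<n\le N-1$, its contribution to $Y$ has leading term $c_n(uz^{M-2})^ne_{M-2}$.
- For $0<n\le N-2$ and $M\ge2$, its contribution to $\widetilde Y$ has leading term $c_n(uz^{M-4})^ne_{M-4}$.
- For $n<0$, its contributions have degree at most $|n|(M-\beta)<NM$.

Put $b=\beta+M-2$ and $W=(N-1)b$. If $b\le M$, then $\deg Y<NM$. If $b>M$, then $W>NM$ by (8), and
$$Y\approx c_{N-1}(uz^{M-2})^{N-1}e_{M-2},\qquad \dot Y/\dot X\approx\frac{(N-1)Y}{NX}.\tag{9}$$

Two vertices with the same nonzero limit have $u_i/u_l\approx\zeta$, where $\zeta^N=1$. We say they lie on the same *sheet* if $\zeta=1$. In that case the leading term of their chord is a multiple of $e_M$. We will use the following claim.

**(C)** *Let a chord of length $\ell$, with $\deg\ell\ge NM$, join two vertices with the same nonzero limit on the $e_M$-axis. Suppose it is orthogonal to a vector with leading direction $e_M+ce_{-M}$, where $c=0$ if $M=1$. Then the vertices lie on different sheets, $b>M$, and $\deg\ell=W>NM$.*

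Indeed, the leading direction of the chord cannot be $e_M$. So the sheets differ, and its $Y$-component $\Delta Y$ has the same degree as the chord. That degree is at least $NM$, so $b>M$. By (9), $\Delta Y$ has degree $W$ and leading direction $e_{M-2}$. Orthogonality removes any $e_M$-component from the leading term of the chord, which proves (C).

**Step 3: edges.** Suppose a frame of type E has $\beta>0$ and $\deg\ell\ge NM$. Orthogonality at a vertex with nonzero limit forces the other vertex to have the same limit, so (C) applies. The two orthogonality equations read $\Delta X+\Delta Y\cdot(\dot Y/\dot X)(u_i)=0$. By (9), their difference has the same leading term as $(N-1)(\Delta Y)^2/(NX)$, which is nonzero. This is a contradiction.

The lemma therefore holds for frames of type E, including the birth frame. Consequently the death length also has degree at most $NM$. It remains to exclude paths and triangles with $\beta>0$ and $\deg\ell=NM$.

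**Step 4: paths.** A leaf with nonzero limit shares that limit with the center, and (C) gives $\deg\ell>NM$. If both leaves have limit zero, the center does not, and $\deg\ell=N(M+\beta)>NM$.

**Step 5: triangles.** The three limits have pairwise squared distance zero. So they lie on an isotropic line in the plane spanned by $e_{\pm M}$, and such a line meets the two axes in at most two points.

Suppose the limits are not all equal. Then two of them agree at a nonzero point of one axis, say the $e_M$-axis, and the third is a nonzero point of the other. The side joining the first two vertices is orthogonal to its median, which has leading direction $e_M\pm\mathrm ie_{-M}$. For $M\ge2$ this contradicts (C). For $M=1$ the sides are rotations of one another by $\pm2\pi/3$, so they have equal degrees, which is again a contradiction.

Hence the three limits agree. If $b\le M$, or if all vertices lie on one sheet, then every side has $\Delta X\approx\pm\ell$. Three such terms cannot sum to zero. Thus $b>M$ and at least two sheets occur.

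A side joining different sheets has $\deg\Delta Y=W>\deg\ell$, and hence $\deg\Delta X=W$. A side within one sheet is $\approx\pm\ell e_M$. The product of two such sides would have degree $W+NM$, whereas it equals $\pm\ell^2/2$. So three different sheets occur.

The term $n=N$ of $X$ has degree $N(b+2)$. Its other terms, and the differences $\Delta X$, have degree at most $(N-1)(b+2)$. Therefore
$$u_i=\theta_i^{-1}u_0\big(1+O(z^{-b-2})\big)$$
for distinct $N$th roots of unity $\theta_0,\theta_1,\theta_2$.

For a function $G$, put $G^\pm=\sum_i\omega^{\pm i}G(u_i)$. By (V), the $2\times2$ matrix $\Theta$ with entries $\sum_i\omega^{\pm i}\theta_i^{\,r}$, $r=1,2$, is invertible. Consider the terms $n=N-1$ and $n=N-2$ of $Y$. They show that both $Y^\pm$ have leading direction $e_{M-2}$, one with degree $W$ and the other with degree $W$ or $W-b$. By (8), $Y^+\cdot Y^-$ has degree greater than $2NM$.

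The triangle is equilateral, so $(\gamma^\pm)^2=0$ and $\gamma^+\cdot\gamma^-=Q:=3\ell^2/2$. Eliminating $X^\pm$ gives
$$Q\,(Q-2\,Y^+\cdot Y^-)=(Y^+)^2(Y^-)^2-(Y^+\cdot Y^-)^2=(Y^+\wedge Y^-)^2 .$$
Hence
$$2NM+2W-b\le\deg\,(Y^+\wedge Y^-)^2\le2NM+2W.\tag{10}$$
This fails in each of three cases.

- If $M=1$, the wedge product is zero.
- If $M\ge2$ and $b-2\le M$, then $\beta>2$ gives $\deg\widetilde Y\le\max\{(N-2)M,\,N(M-2)\}=NM-2M$. The degree in (10) is then at most $2W+2NM-4M$. This is too small, because $b\le M+2<4M$.
- If $M\ge2$ and $b-2>M$, then by (8) the term $n=N-2$ dominates $\widetilde Y$, with degree $(N-2)(b-2)>NM$. Since $\det\Theta\ne0$, the wedge product has leading direction $e_{M-2}\wedge e_{M-4}$ and degree greater than $W+NM$. This is too large. ∎

**Proposition 10 (Recognition).** *The set $\{s_\nu(f):\nu\in\mathcal N\}$ is determined by the set of conjugates of $s$, without knowledge of $f$ or of the type of the system.*

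*Proof.* Consider a conjugate in $\Omega((1/z))$ of degree $NM$, and a system with that value. By Lemma 9, a frame that contributes to the coefficient of $z^{NM}$ has parameters of degree zero. Let $\hat u_i$ be their leading coefficients, and put $\xi_i=\hat u_i^N$.

Suppose these nodes are distinct. By the proof of Lemma 6, the linear equations for the weights keep full rank after reduction, so the weights have degree at most zero. The frame then reduces to a row of the table, and by Hensel's lemma it is the lift of its reduction.

The only other possibility is a path with $\xi_1=\xi_2=\xi$. Each $\hat u_i$, $i=1,2$, is a simple root of the reduced equation for a normal from $\gamma_0$. Since $u_1\neq u_2$, it follows that $\hat u_1\ne\hat u_2$. Write $H(\xi)-H(\xi_0)=\kappa(\xi^{-1}e_M+\xi e_{-M})$, where $\kappa\ne0$. Keep $\gamma_0$ fixed and perturb the hyperbola as in (5). The rescaled squared length of the normal near $\hat u_i$ is then
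$$\phi+2\kappa z^{-M}\big(p_1\hat u_i^{-1}+q_1\hat u_i\big)+\text{lower terms},$$
where $\phi$, the value for the unperturbed hyperbola, does not depend on $i$. Equality of the two lengths forces $\hat u_1\hat u_2=p_1/q_1$, so $\xi^2=(p_1/q_1)^N$. The path therefore contributes $\pm\rho\chi$, where $\chi^2=(\xi^2+\xi^{-2})^3$ is a fixed transcendental number.

Let $\Lambda\subset\mathbb C$ be the set of leading coefficients of the conjugates under consideration, and put $\Lambda^\circ=\{x\in\Lambda:\mathrm ix\in\Lambda\}$. Since $\chi$ is transcendental, no element involving $\pm\rho\chi$ lies in $\Lambda^\circ$. Let $U=\{\pm1,\pm\mathrm i\}$. Without a birth frame, Proposition 8 gives $\Lambda^\circ=\rho aU$. With one, it gives
$$\rho\big(aU+\sqrt8\,U\big)\setminus\{0\}\ \subseteq\ \Lambda^\circ\ \subseteq\ \rho\big((aU\cup\{0\})+(\sqrt8\,U\cup\{0\})\big).$$

So a birth frame is present exactly when $\Lambda^\circ$ meets the open first quadrant. The elements there are $\rho(a+\mathrm i\sqrt8)$ and $\rho(\sqrt8+\mathrm ia)$. The possible ratios $a/\sqrt8=1,\ 1/\sqrt8,\ \sqrt3$ are distinct up to inversion, so these elements determine $a$ and $\rho$.

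In every case we can now identify $\rho L$ for the distinguished bases. Without a birth frame it is the positive element of $\Lambda^\circ$. Otherwise it is $\rho(1+\sqrt8)$ for death type P, and $\rho(a+\mathrm i\sqrt8)$ for the others.

This leading coefficient arises only from the lengths in Definition 7, with one harmless exception. Two frames of type E may be exchanged, with both lengths negated, which leaves the value unchanged. So the conjugates in $\Omega((1/z))$ with leading term $\rho Lz^{NM}$ are exactly the $s_\nu(f)$. ∎

### 6.5 Identifiability from the Conditional Periodicity Score

**Theorem 11 (Rigidity at a Transcendental Lag).** *Let $f\in V_N$ be generic and let $g\in V_N$ be arbitrary. Suppose $e^{\mathrm i\tau}$ is transcendental over the field generated by their coefficients. If, at lag $\tau$, a degree-one bar of $f$ and a degree-one bar of $g$ have the same length $s>0$, then $g\sim f$.*

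*Proof.* **Step 1: $g$ may be assumed generic.** Subtract the mean of $g$, and shift time so that its top coefficient is real. The new coefficients are algebraic over the old ones. They generate a field whose algebraic closure $\Omega_g$ has transcendence degree at most $2N-1$.

By Lemma 4, $s$ is algebraic over $\Omega_g(z)$. So all its conjugates have coefficients in $\Omega_g$. They include the series $s_\nu(f)$, by Proposition 8. Equations (6) and (7) then show inductively that $\rho,p_k,q_k\in\Omega_g$. Hence $\Omega_g$ has transcendence degree exactly $2N-1$.

Now shift $g$ by $t_0$ and add a constant $c$, where $e^{\mathrm it_0}$ and $c$ are algebraically independent over $z$ and the coefficients of $f$ and $g$. This makes $g$ generic and preserves the hypothesis. Let $\Omega$ be the algebraic closure of the field generated by the coefficients of both signals. Primes will denote the data of $g$.

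**Step 2: matching the measures.** By Proposition 10,
$$\{s_\nu(f):\nu\in\mathcal N\}=\{s_{\nu'}(g):\nu'\in\mathcal N'\}.$$
Say that $\nu$ and $\nu'$ *match* if their series agree. We claim there are invertible matrices $A_k$ over $\overline{\mathbb Q}$ such that every matched pair satisfies
$$m_k(\nu)=m_k(\nu')A_k\qquad(1\le k\le N-1).\tag{11}$$

Let $K_k=\overline{\mathbb Q}(p_1,q_1,\dots,p_k,q_k)$, and assume inductively that $K_{k-1}=K'_{k-1}$. Dividing by the common leading term and using (6), we get
$$m_k(\nu)\binom{p_k}{q_k}-m_k(\nu')\binom{p'_k}{q'_k}\in K_{k-1}$$
for each matched pair. By (7), two such relations give $\binom{p'_k}{q'_k}\equiv A_k\binom{p_k}{q_k}$ modulo $K_{k-1}^2$. Each of the pairs $(p_k,q_k)$ and $(p_k',q_k')$ is algebraically independent over $K_{k-1}$. So $A_k$ is invertible, $K_k=K_k'$, and (11) holds.

Each measure has at most five atoms, and $N-1\ge20$. By (11) and (V), matching is a bijection $\mathcal N\to\mathcal N'$. Both it and its inverse preserve all relations $\nu_1-\nu_2=\nu_3-\nu_4$.

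**Step 3: the matching comes from a symmetry.** Call $\nu_1-\nu_2$ a *dipole* if the two measures have the same base and differ at exactly one vertex. Suppose there are $m$ vertices. A dipole has at least $N^{m-1}$ representations as a difference of elements of $\mathcal N$, and this number depends only on its node. Any other nonzero difference prescribes at least two atoms of each measure, so it has at most $2N^{m-2}$ representations. The nonzero differences with the most representations are therefore dipoles. The same holds in $\mathcal N'$.

Choose a node $\xi$ whose dipoles have the most representations. Take measures $\nu_u$, indexed by the roots of $u^N=\xi$, that differ only in an atom of mass $\mu$ at $u$. Matching preserves the number of representations, so any two of their partners $\nu'_u$ differ by a dipole. The partners must then all vary at the same vertex. Write its atom as $\mu'\delta_{\psi(u)}$, where $\psi$ is a bijection onto the $N$th roots of a node. Subtracting averages in (11) gives
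$$\mu\,(u^{-k},u^k)=\mu'\,\big(\psi(u)^{-k},\psi(u)^k\big)A_k.\tag{12}$$

For $k=1$ this says $\psi(u)=\alpha_1u+\alpha_2u^{-1}$. Both $|u|$ and $|\psi(u)|$ are constant, so $\operatorname{Re}(\alpha_1\bar\alpha_2\,u/\bar u)$ is constant. Since $u/\bar u$ takes at least three values on the unit circle, $\alpha_1\alpha_2=0$. Thus $\psi(u)=\zeta u^{\pm1}$ for some $\zeta\neq0$. We extend $\psi$ to $\mathbb C^\times$ by this formula.

For $k<N/2$, the vectors $(u^{-k},u^k)$ with $u^N=\xi$ span the plane, so (12) holds for all $u\in\mathbb C^\times$. For every matched pair, $\nu'$ and $(\mu'/\mu)\psi_*\nu$ therefore have the same moments of orders $1,\dots,10$. They are equal by (V). Comparing total masses gives
$$\nu'=\psi_*\nu.$$

The two systems have the same type. This was shown in Proposition 10 when there is a birth frame, and otherwise it follows from the masses in Lemma 6. Consider the nodes that carry the same mass as the first death vertex in the table. They lie in $\{\pm1\}$ for death types E and T, and in $\{\pm\mathrm i\}$ for death type P. The map $\xi\mapsto\zeta^N\xi^{\pm1}$ sends such nodes to such nodes. Hence $\zeta^N=\pm1$.

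**Step 4: recovering the coefficients.** With $g$ in the form (4), put $\tilde g(u)=\zeta^Ng(\psi(u))$. Then $\tilde g\sim g$, and $\tilde g$ again has the form (4). Its curve at $u$ is the curve of $g$ at $\psi(u)$, up to sign and reversal of the coordinates. So
$$s_\nu(\tilde g)=s_{\psi_*\nu}(g)=s_\nu(f)\qquad\text{for all }\nu\in\mathcal N.$$
The leading terms give $\tilde\rho=\rho$. Suppose the coefficients of index less than $k$ agree. Then the terms $R_k$ in (6) agree, and (7) gives $(\tilde p_k,\tilde q_k)=(p_k,q_k)$. By induction $\tilde g=f$ in the form (4), so $g\sim f$. ∎

**Theorem 12 (Identifiability from $2N$ Scores).** *Let $M\ge1$ and $N>10(M+1)$, and let $g\in V_N$ be arbitrary.*

1. *If $(f,\tau_1,\dots,\tau_{2N})$ is generic and $S_g(\tau_k)=S_f(\tau_k)$ for every $k$, then $g\sim f$.*
2. *If $f\in V_N$ is generic and $S_g=S_f$ on some interval of positive length, then $g\sim f$.*

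*Proof.* Replace $g$ by an equivalent signal with mean zero and real top coefficient. Its coefficients then have transcendence degree at most $2N-1$.

In the first case, the $2N$ numbers $e^{\mathrm i\tau_k}$ are algebraically independent over the coefficients of $f$. So one of them is transcendental over the coefficients of $f$ and $g$ together. In the second case, all but countably many lags in the interval have this property. At such a lag $S_f>0$ by Lemma 5, and Theorem 11 applies. ∎

The lags can be chosen explicitly. By the Lindemann–Weierstrass theorem, any $2N$ real algebraic numbers that are linearly independent over $\mathbb Q$ work for almost every $f$. The square roots of the first $2N$ primes are one example.

### 6.6 Inverse Stability and the Bi-Conditional Score

Put $\operatorname{dist}(f,g)=\inf_{\tilde f\sim f}\|\tilde f-g\|_\infty$.

**Theorem 13 (Inverse Stability and the Number of Scores).** *Let $(f,\tau_1,\dots,\tau_{2N})$ be generic and let $B>0$. There is a constant $C$ such that every $g\in V_N$ with $\|g\|_\infty\le B$ satisfies*
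$$C^{-1}\operatorname{dist}(f,g)\le\max_k|S_f(\tau_k)-S_g(\tau_k)|\le4\sqrt{M+1}\,\operatorname{dist}(f,g).$$
*On the other hand, for any $2N-2$ of these lags, there are inequivalent signals arbitrarily close to $f$ that have the same scores as $f$ at those lags.*

*Proof.* The upper bound follows from (1), which also shows that $S_f(\tau)$ is continuous in $(f,\tau)$.

By the proof of Proposition 8, the value of each of the six types of system is algebraic over $\overline{\mathbb Q}(c,z)$. So there is a nonzero squarefree polynomial $P$ over $\overline{\mathbb Q}$ with $P(c,z,S_f(\tau))=0$ at every generic pair. By continuity this holds everywhere. The discriminant of $P$ in its last variable is nonzero at generic pairs, so $S$ is analytic near them.

For $r\le 2N$ of the lags, put $\Phi(g)=(S_g(\tau_k))_k$. The minors of its Jacobian are analytic functions of the signal and the lags, and are algebraic over the corresponding rational function field over $\overline{\mathbb Q}$. If such a function is not identically zero, its minimal polynomial has a nonzero constant term, so the function is nonzero at a generic point. Hence $\Phi$ has constant rank near $f$.

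The class of $f$ has dimension two. If $r=2N-2$, the fiber of $\Phi$ through $f$ has dimension at least three, which proves the last claim.

If $r=2N$, the fiber is the class of $f$, by Theorem 12. The constant rank theorem gives the lower bound near $f$. By symmetry, it holds whenever $\operatorname{dist}(f,g)$ is less than some $\epsilon>0$. The remaining $g$ with $\|g\|_\infty\le B$ form a compact set on which $\Phi(g)\ne\Phi(f)$, so the bound holds there after enlarging $C$. ∎

**Corollary 14 (Identifiability from the Bi-Conditional Score).** *Let $(f,\tau_1,\dots,\tau_{2N})$ be generic with $\tau_k>0$, and let $h_k$ be a sinusoid of frequency $1/((M+1)\tau_k)$. If a nonconstant $g\in V_N$ satisfies $\operatorname{score}(g,h)=\operatorname{score}(f,h)$ for the $4N$ references $h=h_k$ and $h=2h_k$, then $g\sim f$.*

*Proof.* Doubling $h_k$ doubles $\operatorname{score}(h_k|f)$ and leaves $\operatorname{score}(f|h_k)$ unchanged. Hence
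$$2\operatorname{score}(f,h_k)-\operatorname{score}(f,2h_k)=\frac{S_f(\tau_k)}{2\sqrt3}.$$
The same identity holds for $g$, so Theorem 12 applies. ∎

## 7 A Synthetic Example

We now show that the planar score can miss an entire feature of a smooth signal. We use the spread bound, due to Katz [10] and extended to all bars by Lim, Mémoli and Okutan [13, Section 9.2]. It states that if a compact metric space has a subset of diameter at most $r$ that is within distance $r$ of every point, then every bar in positive degree has length at most $r$. The gluing argument below is a variant of one in [1].

**Theorem 15 (Smooth Signals with Equal Scores).** *Let $M=1$. There is an infinite-dimensional convex family of smooth $2\pi$-periodic signals that all have the same score function $S$. This function is not identically zero.*

*Proof.* Put $\delta=1/100$. Let $f$ be a smooth periodic pulse that rises from $0$ to $1$ on $[0,\delta]$, equals $1$ on $[\delta,2]$, falls to $0$ on $[2,2+\delta]$, and vanishes for the rest of the period. Assume $f'\ne0$ inside the two ramps.

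Let $g=f+\varphi$, where $\varphi\ge0$ is any smooth bump supported in $[\frac12,\frac12+\delta]$ modulo $2\pi$, with $\|\varphi\|_{C^1}\le\epsilon$. We show that $S_g=S_f$ when $\epsilon$ is small. Scores are even and periodic in $\tau$ and vanish at $0$, so we may take $0<\tau\le\pi$. Denote the two curves by $X_f$ and $X_g$.

*Case 1: $|\tau-\frac12|\le\delta$ or $|\tau-\frac32|\le\delta$.* These are the only lags at which one coordinate can be in the bump while the other is on a ramp. Here $X_f$ is the boundary of the unit square, traversed once. A subset of it with diameter less than $1$ meets no two opposite sides, so its convex hull misses the center. The loop therefore survives up to scale $1$. Truncating both coordinates at $1$ is a $1$-Lipschitz map taking the loop of $g$ to that of $f$. Hence $S_g(\tau)\ge1$.

The bump displaces only one side, so $X_g$ contains the midpoints of two opposite sides. Every point of $X_g$ is within distance $1$ of one of them. The spread bound gives $S_g(\tau)=1$, whatever $\varphi$ is.

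*Case 2: all other lags.* Suppose sets $X$ and $Y$ meet only at a point $o$, and $(x-o)\cdot(y-o)\le0$ for all $x\in X$ and $y\in Y$. Then $|x-y|\ge\max\{|x-o|,|y-o|\}$, so every simplex meeting both sets lies in the star of $o$. Collapsing this star at every scale gives
$$\operatorname{mp}(X\cup Y)=\max\{\operatorname{mp}(X),\operatorname{mp}(Y)\}.$$

If $\tau>\delta$, then $X_g$ is obtained from $X_f$ by attaching two outward segments at corners of the square in this way. The score is unchanged.

If $\tau\le\delta$, we instead attach the set $\{(1+\varphi(t),1+\varphi(t+\tau))\}$ at $(1,1)$. It is within Hausdorff distance $\epsilon\tau$ of a segment, so by (1) its bars have length at most $4\epsilon\tau$. The loop $X_f$ winds once around $(\frac12,\frac12)$. It stays at distance at least $c\tau$ from that point, for some $c>0$ depending only on $f$, because $f'\ne0$ inside the ramps. Thus $S_f(\tau)\ge c\tau$, and the score is unchanged once $4\epsilon\le c$. ∎

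## 8 Discussion and Future Work

For a generic band-limited signal, finitely many conditional scores hold all the information in the signal up to its symmetries. Theorem 13 shows that the difference between two lists of scores is comparable to the distance between the waveforms. This supplies the implication that the stability results of [12] leave open.

Our results concern signals of known period and the score of the whole embedded curve, before sampling, normalization or dimension reduction. We do not know whether nongeneric trigonometric polynomials can fail to be identifiable, or whether $2N-1$ scores suffice. The proof uses the condition $N>10(M+1)$, so small bandwidths remain open. It also gives neither an explicit constant in Theorem 13 nor an efficient reconstruction algorithm.

Finally, Theorem 15 uses the geometry of the plane. It would be interesting to know whether some larger embedding dimension makes the score a complete invariant of smooth periodic signals.

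## References

1. M. Adamaszek, H. Adams, E. Gasparovic, M. Gommel, E. Purvine, R. Sazdanovic, B. Wang, Y. Wang, L. Ziegelmeier. On homotopy types of Vietoris–Rips complexes of metric gluings. *J. Appl. Comput. Topol.* 4 (2020).
2. M. Adamaszek, H. Adams, S. Reddy. On Vietoris–Rips complexes of ellipses. *J. Topol. Anal.* 11 (2019).
3. D. Beers, H. A. Harrington, J. Leygonie, U. Lim, L. Theran. Fibers of point cloud persistence. arXiv:2411.08201.
4. F. Chazal, V. de Silva, S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata* 173 (2014).
5. J. Curry, S. Mukherjee, K. Turner. How many directions determine a shape and other sufficiency results for two topological transforms. *Trans. Amer. Math. Soc. Ser. B* 9 (2022).
6. P. Frosini, C. Landi. Uniqueness of models in persistent homology: the case of curves. arXiv:1012.5783.
7. H. Gakhar, J. A. Perea. Sliding window persistence of quasiperiodic functions. arXiv:2103.04540.
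8. S. J. Gortler, L. Theran, D. P. Thurston. Generic unlabeled global rigidity. *Forum Math. Sigma* 7 (2019).
9. E. Horobeţ, M. Weinstein. Offset hypersurfaces and persistent homology of algebraic varieties. *Comput. Aided Geom. Design* 74 (2019).
10. M. Katz. The filling radius of two-point homogeneous spaces. *J. Differential Geom.* 18 (1983).
11. M. Katz. On neighborhoods of the Kuratowski imbedding beyond the first extremum of the diameter functional. *Fund. Math.* 137 (1991).
12. B. Krishnamoorthy, E. Thompson. A stable measure of similarity for time series using persistent homology. arXiv:2501.02817.
13. S. Lim, F. Mémoli, O. B. Okutan. Vietoris–Rips persistent homology, injective metric spaces, and the filling radius. *Algebr. Geom. Topol.* 24 (2024). arXiv:2001.07588.
14. F. Mémoli, Q. Wang. Critical diameters and Vietoris–Rips filtrations. arXiv:2609.33009.
15. S. Oudot, E. Solomon. Inverse problems in topological persistence. arXiv:1810.10813.
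16. J. A. Perea, J. Harer. Sliding windows and persistence: an application of topological methods to signal analysis. *Found. Comput. Math.* 15 (2015).
17. S. Pineda Montoya, E. Gallego González, J. Porras Barrera, J. H. Rúa Muñoz. When does persistence determine a diffusing signal? A Morse criterion, twin images, and finite sampling. arXiv:2612.02075.
18. T. Sauer, J. A. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.* 65 (1991).
19. E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12 (2002).
20. K. Turner, S. Mukherjee, D. M. Boyer. Persistent homology transform for modeling shapes and surfaces. *Inf. Inference* 3 (2014).
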